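# Training Data for Any Target Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Which weights can a language model be given by someone who controls only its training data? We prove that, under Adam, the answer is all of them. From almost every checkpoint of a Llama-architecture model of any depth, token sequences can drive Adam, run with small steps, large batches and a small stabilizer, arbitrarily close to any point in weight space. The key property of the model is that no two weights have proportional gradients.

We then show that precise control does not require altering a single example. Given i.i.d. examples with zero mean gradient, such as the model's own samples, an efficient algorithm *permutes* them so that Adam writes any prescribed pattern into $k$ weights in $k^{1+\theta}$ steps, for any small $\theta>0$. This rate is nearly optimal. It requires a small gap in the pairwise gradient correlations, but no rank or eigenvalue condition. The algorithm never observes the training run, and no test that reads at most 99% of each batch can detect it. Under SGD, a permutation has no first-order effect.

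## 1 Introduction

Training text can shape a language model in ways that the text does not reveal. Thrush et al. (2026) gave a vivid demonstration: their Dataset Policy Gradient (DPG) learns Wikipedia paraphrases that draw a $21\times21$ QR code in the signs of GPT-2's weight changes. The method succeeded when the target model was trained with Adam, and failed in their ablations with SGD. They asked how far such control extends. Their theorem concerns the accuracy of a gradient estimate, so it leaves open which targets can be attained. Could the QR code cover the whole model? Could data dictate the weights outright?

Linear reasoning suggests not. A batch gradient lies in the span of the per-example gradients. In a transformer, symmetries make this span a proper subspace, and the gradients may be very badly conditioned within it. Tokens are also discrete and serve as their own labels, so one cannot solve for an example with a desired gradient.

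In this work, we show that Adam removes these obstacles. Adam applies a nonlinearity to each coordinate separately. As a result, weights can be addressed individually as soon as their gradients are *pairwise* non-proportional, however many linear relations hold among them.

We first prove that this pairwise condition makes all of weight space reachable (Theorem 3.1), and that the Llama architecture satisfies it (Theorem 4.1). We next give a quantitative result in which the data are clean and only their assignment to batches is chosen (Theorem 3.2). Repeating that construction moves the model along prescribed paths (Corollary 4.2). Finally, we prove nearly matching lower bounds (Proposition 4.3).

Together, these results show that control through data can extend to every weight of a model, and that inspecting the examples cannot rule it out.

## 2 Related Work

**Optimizing training data.** Thrush et al. (2026) train data generators with metagradient rewards. Wu et al. (2026) extend this approach to subliminal transfer of behaviors (Cloud et al., 2025). These are search methods, with no guarantee that a given target is attainable. We prove attainability and construct the data.

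**Machine teaching and poisoning.** Liu et al. (2017) and Lessard et al. (2019) steer linear learners with real-valued examples, and the latter cast teaching as optimal control. Lu et al. (2023) study how much poison is needed to make a target stationary. To our knowledge, no earlier result shows that tokens can bring a deep transformer to arbitrary weights.

**Conservation laws.** Symmetries confine gradient flow to level sets of conserved quantities (Kunin et al., 2021; Marcotte et al., 2023). Yi & You (2026) determine which laws survive discrete gradient and momentum steps, including for transformers. They also show that the absence of such laws does not imply local reachability.

**Data order.** Shumailov et al. (2021) introduced attacks that only reorder or reselect clean examples. Their targeted attacks match gradients, assuming a nonsingular gradient covariance, and are evaluated empirically. Reddi et al. (2018) exhibit gradient sequences that send Adam the wrong way. Sweeney (2026) shows that optimizer memory makes shuffle order a first-order source of noise. We prove that order can prescribe the change in every coordinate at once, even when the covariance has logarithmic rank.

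**Technical precedents.** Our pairwise condition parallels the controllability criterion of Sontag & Sussmann (1997) for recurrent networks, and the non-parallel-input condition of Du et al. (2019). The link between Adam and sign descent is well known (Balles & Hennig, 2018). Hiding an oscillating density inside a Gaussian is the idea behind the hard instances of Diakonikolas et al. (2017) and Bruna et al. (2021). Goldwasser et al. (2022) used such instances to plant backdoors through a model's initialization.

## 3 Methods

Let $\mathcal X$ be a finite set of token sequences. A model assigns probabilities $p_\phi(x)>0$ that are real analytic in the weights $\phi\in\mathbb R^d$. The gradient of an example is $g(\phi,x)=-\nabla_\phi\log p_\phi(x)$. Differentiating $\sum_xp_\phi(x)=1$ gives
$$\mathbb E_{x\sim p_\phi}\,g(\phi,x)=0.\tag{1}$$

The learning algorithm is Adam (Kingma & Ba, 2015) with $0\le\beta_1<\sqrt{\beta_2}<1$, which covers the usual settings. Let $G_t$ be the average of $g(\phi_{t-1},x)$ over a batch $D_t$ of $B$ examples. Starting from $m_0=v_0=0$, coordinatewise and with $0/0=0$,
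$$m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,\quad \phi_t=\phi_{t-1}-\eta_t\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},$$
where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$.

We use two constructions. The first mixes the model's own samples, which are neutral by (1), with a growing share of steering examples. Each gradient then dominates all earlier ones, so Adam performs sign descent with signs that we select. The second only permutes a given dataset, and we describe it next.

### 3.1 Algorithm

Fix $\theta\in(0,1]$, a set $J$ of at most $k$ weights, and a pattern $y\in[-1,1]^J$. Clean examples come from a distribution $\mu$ under which $g_j(\phi_0,x)$ has mean zero and variance $\sigma_j^2>0$ for $j\in J$. For a batch $D$, put
$$\xi_j(x)=\frac{g_j(\phi_0,x)}{\sigma_j},\qquad Z_j(D)=\frac1{\sqrt B}\sum_{x\in D}\xi_j(x).$$
We use a correlation gap, a frequency, a speed and a window length:
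$$\gamma=e^{-(\log k)^{1/3}},\qquad\omega=\frac{\log k}{\sqrt\gamma},\qquad s=k^{-1/2-\theta/4},\qquad W=\lceil\log^2k\rceil.$$
Let $a_l=(1-\beta_1)\beta_1^l$ and $b_l=(1-\beta_2)\beta_2^l$. With independent standard normals $n_l$, define Adam's *gain* at frequency $\omega$ by
$$\lambda(\varepsilon)=\mathbb E\,\frac{\sum_{l=0}^{W-1}a_l\,n_l\sin(\omega n_l)}{\big(\sum_{l=0}^{W-1}b_ln_l^2\big)^{1/2}+\varepsilon}.$$
We score a batch by
$$q(D)=\Big(1+\sum_{j\in J}u_j\sin\big(\omega Z_j(D)\big)\Big)^2,\qquad u_j=-\frac{s\,y_j}{2\lambda(\epsilon_j)},\qquad\epsilon_j=\frac{\epsilon\sqrt B}{\sigma_j}.$$

> **Algorithm 1** (a shuffle buffer that writes $y$). The input is a stream of $BT$ examples.
> 1. Put the first $B$ examples in a buffer.
> 2. For $t=1,\dots,T-1$:
>    - Add the next $B$ examples to the buffer.
>    - Shuffle the buffer uniformly and accept its first half $D$ with probability $q(D)/k$. Repeat until acceptance, and always accept attempt number $k^2$.
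>    - Remove $D$ from the buffer and output it as $D_t$.
> 3. Output the remaining examples as $D_T$.

Given the numbers $\sigma_j$ and $u_j$, the algorithm needs one gradient per example, taken at $\phi_0$, and polynomially many further operations.

Why oscillate? Viewed from any other coordinate, a fast oscillation in $Z_j$ averages out to roughly $e^{-\gamma\omega^2/2}$. Adam's response in coordinate $j$ decays far more slowly: it is at least $e^{-O(\log^2\omega)}$. Each weight therefore gets a channel of its own.

### 3.2 Theory

Call $\phi$ *separated* if the $d$ functions $x\mapsto g_j(\phi,x)$ are nonzero and no two are proportional. Some such condition is needed, since weights with identical gradients move in lockstep.

**Theorem 3.1 (any weights).** *Suppose the model has at least one separated point. Fix $R,\delta>0$ and any positive learning rates with*
$$\max_{t\le T}\eta_t\le\frac{\delta\sqrt{1-\beta_2}}{2d^{3/2}},\qquad\sum_{t\le T}\eta_t\ge\frac{2R\sqrt d}{1-\beta_1}.$$
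*For almost every $\phi_0$ and every $\phi^*$ with $\|\phi^*-\phi_0\|_2\le R$, there are distributions $\pi_1,\dots,\pi_T$ on $\mathcal X$ and numbers $B_0,\epsilon_0>0$ with the following property. If $B\ge B_0$, $\epsilon\le\epsilon_0$, and the batches $D_t\sim\pi_t^B$ are independent, then $\|\phi_T-\phi^*\|_2\le\delta$ with probability at least $1-\delta$.*

The conditions on the schedule depend on the model only through $d$. If the batch loss is summed instead of averaged, then $\epsilon$ is in effect divided by $B$, and the restriction on it disappears. This theorem does not bound $B_0$. The next one is quantitative.

**Theorem 3.2 (any pattern, by a permutation).** *Let $k\ge k_0(\beta_1,\beta_2,\theta)$. Suppose the $\xi_j$ are centered and bounded by $M$, have pairwise correlations at most $1-\gamma$ in absolute value, and are $\Lambda$-Lipschitz in the weights (Appendix A.1, A1–A3). Run Adam with constant learning rate $\eta>0$ and*
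$$T=\lceil k^{1+\theta}\rceil,\qquad M^2k^{1+\theta}\le B\le k^5,\qquad\epsilon\le\min_{j\in J}\frac{\sigma_j}{\sqrt B},\qquad\eta\le\frac1{k^2T\Lambda\sqrt B}$$
*on the output of Algorithm 1, applied to $BT$ i.i.d. examples from $\mu$. Then, for every $y\in[-1,1]^J$:*

*(a) With probability at least $1-k^{-100}$,*
$$\max_{j\in J}\left|\frac{(\phi_T-\phi_0)_j}{\eta Ts}-y_j\right|\le k^{-\theta/10}.$$

*(b) A test that reads at most $0.99B$ examples of each batch distinguishes the output from i.i.d. data with advantage at most $k^{-100}$. The test may be adaptive, computationally unbounded, and aware of $\phi_0$ and $y$.*

The proofs are in Appendix A. All weights are trained, but the bounds do not involve $d$. The condition on $\epsilon$ says that the stabilizer does not exceed the batch noise. The unordered dataset is exactly the clean one, so it reveals nothing at all.

## 4 Results

We now apply the two theorems to transformers and examine their sharpness.

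### 4.1 Turning a Llama Model into Any Other

By the Llama architecture (Grattafiori et al., 2024) we mean pre-norm residual blocks with RMSNorm and trained gains, grouped-query attention with rotary embeddings, SwiGLU MLPs, and a tied or untied LM head. Sequences have a fixed length. The first token is not predicted, so we give it the uniform distribution.

**Theorem 4.1.** *Consider a Llama architecture of any depth. Suppose the model width $d_0$, the head dimension and the MLP width are at least $2$, the vocabulary has at least $d_0+6$ tokens, and sequences have length at least $3$. Then almost every $\phi$ is separated.*

Apply Theorem 3.1 with countably many schedules, letting $R\to\infty$ and $\delta\to0$. For almost every checkpoint, the weights obtainable by fine-tuning on text with Adam are then dense in $\mathbb R^d$. Every continuous metric $\Phi$ therefore satisfies
$$\sup\Phi(\phi_T)=\sup_{\phi\in\mathbb R^d}\Phi(\phi),$$
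where the left supremum is over data, batch size, schedule and stabilizer. In this sense, synthetic data exists for any differentiable target.

The same statement is false for SGD. With an untied head, the rows of every head gradient sum to zero, so no data can change the sum of the head's rows.

### 4.2 Encoding a Pattern in Every Weight

For $y\in\{\pm1\}^J$, Theorem 3.2 gives $\operatorname{sign}(\phi_T-\phi_0)_j=y_j$ for every $j\in J$. This is the readout used for the QR code of Thrush et al. Here $J$ may be the entire model, and greyscale patterns can be written too.

The source $\mu$ may be the model itself, by (1), or a corpus for which $\phi_0$ is stationary. If $\phi_0$ is separated and $\mu=p_{\phi_0}$, the assumptions hold for all large $k$. So, at almost every Llama checkpoint and with suitable hyperparameters, each of the $2^d$ sign patterns can be written by permuting the model's own samples.

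For plain SGD, every permutation gives $\phi_T-\phi_0=-\frac\eta B\sum_xg(\phi_0,x)+O(\eta^2)$ as $\eta\to0$, where the sum is over the dataset. For small $\eta$, permuting cannot change the sign of any coordinate in which this sum is nonzero.

### 4.3 Moving a Model Far by Shuffling Alone

One application of Theorem 3.2 moves the weights only slightly, but applications can be chained. Fix a polygonal path of separated points from $\phi_0$ to $\phi^*$. At each $\phi$, take $\mu=p_\phi$ and $J=\{1,\dots,d\}$. Measuring distances in $\ell^\infty$, call $k\ge d$ *admissible* if:

- the path has length at most $k$;
- A2 and A3 hold with $\Lambda=k$ at every $\phi$ within $1/k$ of the path;
- $|g_j(\phi',x)|\le\sqrt k\,\sigma_j(\phi)$ for all $j$ and $x$, all such $\phi$, and all $\phi'$ within $2/k$ of the path.

By compactness, every large $k$ is admissible.

**Corollary 4.2.** *Let $k\ge k_1(\beta_1,\beta_2)$ be admissible. Run Adam with $B=k^3$, $\eta=k^{-7}$ and $\epsilon\le k^{-3/2}\inf_{j,\phi}\sigma_j(\phi)$, where $\phi$ ranges within $1/k$ of the path. In each round, train on $k^5$ fresh samples from the current model. By choosing only the order within each round, one can bring Adam within $k^{-5}$ of $\phi^*$ in every coordinate, using at most $k^{12}$ examples, with probability at least $1-k^{-90}$.*

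### 4.4 Bounding What Any Method Can Do

Say that a training run *writes* $y\in\{\pm1\}^k$ if $y$ is the sign pattern of its change in $k$ given weights.

**Proposition 4.3.** *(a) Fix any learning algorithm and any law $P$ on ordered datasets. For all but $2^{k/2}$ patterns $y$, every law $P'$ that writes $y$ with probability at least $1/2$ has $\mathrm{KL}(P'\|P)\ge(k/4-1)\log2$.*

*(b) For every large $k$, some model with $k$ weights satisfies A1–A3 with $M=1$ and has the following properties, for any fixed hyperparameters with $B\le k^5$.*

1. *If every pattern can be written by some data, then $T=\Omega(k/\log^2k)$.*
2. *SGD can write only $e^{O(\log^2k)}$ patterns, whatever the data.*
3. *At most $(n+1)^{O(\log k)}$ patterns can be written with probability above $1/2$ by $n$ i.i.d. examples, even if their distribution depends on the pattern.*

Algorithm 1 chooses among at most $k^2$ uniform shuffles per step, so its output is within KL divergence $2T\log k$ of clean data. Both this divergence and the number of steps are therefore optimal up to a factor $k^{\theta+o(1)}$. We do not claim that the batch size is optimal. Item 3 shows that, under A1–A3 alone, a single i.i.d. generator cannot match Theorem 3.2.

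## 5 Conclusion

Under Adam, pairwise non-proportional gradients suffice for training data to reach any weights, and Llama models have this property almost everywhere. Under a quantitative form of the same condition, a permutation of clean data writes any pattern at a nearly optimal rate.

The results assume exact arithmetic, a known checkpoint, and no weight decay or clipping. They are asymptotic, with constants far too large to predict behavior at current scales, and we have not measured correlation gaps in trained models. Our constructions also control which examples enter which batch, which DPG's i.i.d. generator does not. Whether one fixed i.i.d. generator can reach arbitrary transformer weights remains open.

## Implications

In the regime studied here, certifying every training example does not constrain the pattern written into the weights. The data loader must be trusted as well. There is a simple defense against Algorithm 1: an independent uniform reshuffle of the individual examples restores the clean distribution exactly.

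## A Proofs

### A.1 Assumptions

Theorem 3.2 uses the following assumptions, for $i,j\in J$ and $x$ in the support of $\mu$.

**A1 (centered, bounded gradients).** $\mathbb E_\mu\xi_j=0$, $\mathbb E_\mu\xi_j^2=1$ and $|\xi_j(x)|\le M$.

**A2 (pairwise gap).** $|\mathbb E_\mu\xi_i\xi_j|\le1-\gamma$ for $i\ne j$.

**A3 (smoothness).** $\Lambda\ge1$, and $|g_j(\phi,x)-g_j(\phi_0,x)|\le\Lambda\sigma_j\|\phi-\phi_0\|_\infty$ whenever $\|\phi-\phi_0\|_\infty\le1/k$.

Lemmas 2–6 are stated under the hypotheses of Theorem 3.2, with $k$ large. Constants $C,c$ and all asymptotic bounds depend only on $\beta_1,\beta_2,\theta$. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/k$. Note that $\omega,W\le k^{o(1)}$, and that $\beta_1<\sqrt{\beta_2}$ gives
$$\sum_{l\ge0}a_l/\sqrt{b_l}\le C.\tag{2}$$

We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $d_K$ for the largest difference between two distribution functions. The expectations of a function under two laws differ by at most its total variation times their $d_K$ distance.

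We use Esseen's inequality (Feller, 1971, §XVI.3). If $P,\tilde P$ have finite means and characteristic functions $\varphi,\tilde\varphi$, and $\tilde P$ has density at most $L$, then for every $A>0$,
$$d_K(P,\tilde P)\le\frac1\pi\int_{-A}^A\frac{|\varphi(\tau)-\tilde\varphi(\tau)|}{|\tau|}\,d\tau+\frac{24L}{\pi A}.\tag{3}$$

### A.2 Lemma 1

**Lemma 1.** *If $\phi$ is separated and $e\in\mathbb R^d$, there is a distribution $\nu$ on $\mathcal X$ such that $\mathbb E_\nu g(\phi,x)$ has no zero entry and its sign vector $S$ satisfies $\langle e,S\rangle\ge\|e\|_\infty$.*

*Proof.* Let $L$ be the span of the vectors $g(\phi,x)$. By separation, the sets $L_j=\{z\in L:z_j=0\}$ are distinct hyperplanes of $L$. Choose $j$ with $|e_j|=\|e\|_\infty$, and a point of $L_j$ lying in no other $L_i$.

Perturbing this point to either side of $L_j$ gives $z^+,z^-\in L$ with no zero entries, whose sign vectors $S^\pm$ differ only in coordinate $j$. Then $|\langle e,S^+-S^-\rangle|=2\|e\|_\infty$, so one of the four vectors $\pm z^\pm$ has the required signs.

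Write that vector as $z=\sum_xc(x)g(\phi,x)$. For large $K$, the function $c+Kp_\phi$ is positive. Let $\nu$ be its normalization. By (1), $\mathbb E_\nu g$ is a positive multiple of $z$. ∎

### A.3 Lemma 2

**Lemma 2.** *Uniformly in $\varepsilon\in[0,1]$, we have $\lambda(\varepsilon)\ge k^{-o(1)}$. Consequently,*
$$|u_j|\le sk^{o(1)},\qquad\|u\|_2^2\le k^{-\theta/2+o(1)},\qquad q\le(1+\|u\|_1)^2\le k.$$

*Proof.* For $v,r>0$, the standard subordination identity is
$$e^{-r\sqrt v}=\int_0^\infty\frac{r}{2\sqrt\pi\,\tau^{3/2}}\,e^{-r^2/(4\tau)}e^{-\tau v}\,d\tau.$$
Multiplying by $e^{-\varepsilon r}$ and integrating over $r$ gives
$$\frac1{\sqrt v+\varepsilon}=\int_0^\infty w(\tau)e^{-\tau v}\,d\tau$$
with $w\ge0$. The range $r\in[0,1]$ alone shows that $w(\tau)\ge c\tau^{-3/2}$ for $\tau\ge1$.

For a standard normal $n$ and $b\ge0$,
$$\mathbb Ee^{-bn^2}=(1+2b)^{-1/2},\qquad\mathbb E\big[n\sin(\omega n)e^{-bn^2}\big]=\frac{\omega\,e^{-\omega^2/(2+4b)}}{(1+2b)^{3/2}}.$$
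Fubini's theorem applies by (2), and yields
$$\lambda(\varepsilon)=\sum_{l<W}a_l\int_0^\infty w(\tau)\,\frac{\omega\,e^{-\omega^2/(2+4\tau b_l)}}{1+2\tau b_l}\prod_{m<W}(1+2\tau b_m)^{-1/2}\,d\tau.$$
Every term is nonnegative. Keep only $l=0$ and $\tau\in[\omega^2,2\omega^2]$. There the exponential is at least $e^{-1/(4b_0)}$. The product is at least $e^{-C\log^2\omega}$, because $\sum_{m\ge0}\log(1+4\omega^2\beta_2^m)=O(\log^2\omega)$. The other factors are at least $\omega^{-C}$. Since $\log\omega\le(\log k)^{1/3}$, we obtain $\lambda(\varepsilon)\ge e^{-C(\log k)^{2/3}}$. ∎

### A.4 Lemma 3

Let $\Xi=\{0\}\cup\{\pm\xi_j:j\in J\}$. By A2, distinct elements of $\Xi$ are at distance at least $\sqrt\gamma$. Put $c_0=1$ and $c_{\pm\xi_j}=\pm u_j/(2\mathrm i)$. Expanding the sines gives
$$q(D)=\sum_{\psi,\psi'\in\Xi}c_\psi c_{\psi'}\prod_{x\in D}e^{\mathrm i\omega(\psi+\psi')(x)/\sqrt B}.\tag{4}$$
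By Lemma 2, $\sum|c_\psi c_{\psi'}|\le k$, and $N_0:=\sum|c_\psi|^2=1+\|u\|_2^2/2\le2$.

For a centered function $\zeta$ with $\|\zeta\|_\infty\le\sqrt B$, let $\chi(\zeta)=\mathbb E_\mu e^{\mathrm i\zeta/\sqrt B}$. Then
$$|\chi(\zeta)|\le e^{-\|\zeta\|^2/(3B)},\qquad\big|\chi(\zeta)^B-e^{-\|\zeta\|^2/2}\big|\le C\|\zeta\|_\infty/\sqrt B.\tag{5}$$
To see this, put $h=\|\zeta\|_\infty/\sqrt B$ and $a=\|\zeta\|^2/B\le h^2\le1$. Taylor's theorem gives $|\chi-(1-a/2)|\le ha/6$. This proves the first bound, and also $|\chi-e^{-a/2}|\le ha$. The $B$-th powers therefore differ by at most $hBa\,e^{-(B-1)a/3}\le Ch$.

Let $N=\mathbb E_{\mu^B}q$, and let $\mathbb Q$ be the law on batches with density $q/N$ relative to $\mu^B$.

**Lemma 3.** *The difference $N-N_0$ is negligible. Under $\mathbb Q$, any set of at most $0.99B$ positions has a joint density, relative to independent draws from $\mu$, that differs from $1$ by a uniformly negligible amount.*

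*Proof.* Average (4) over the other positions, of which there are at least $B/100$. The terms with $\psi'=-\psi$ sum to $N_0$. Every other term has $\|\omega(\psi+\psi')\|\ge\log k$ and $\|\omega(\psi+\psi')\|_\infty\le2\omega M\le\sqrt B$. By (5), these terms contribute at most $ke^{-(\log k)^2/300}$ in total. The empty set of positions gives the claim about $N$, and dividing by $N$ gives the rest. ∎

### A.5 Lemma 4

**Lemma 4.** *The output of Algorithm 1 is within negligible total variation distance of $\mathbb Q^{T-1}\otimes\mu^B$.*

*Proof.* Consider one iteration on a buffer with law $\mu^{2B}$. Let $\bar q$ be the average of $q$ over all $B$-element subsets of its positions. It has mean $N$.

If two such subsets share the positions $I$, the covariance of their scores is $\operatorname{Var}\mathbb E[q\mid x_I]$. This is negligible if $|I|\le0.99B$, by Lemma 3, and it is always at most $k^2$. By Hoeffding's inequality for sampling without replacement, two random subsets have $|I|>0.99B$ with probability at most $e^{-B/3}$. Hence $\operatorname{Var}\bar q$ is negligible.

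In particular, $\bar q\ge1/2$ except with negligible probability. Each attempt then succeeds with probability at least $1/(2k)$, so the cap on attempts has negligible effect.

Without the cap, the accepted arrangement $(D,D')$ has density $q(D)/\bar q$ relative to $\mu^{2B}$ on $\{\bar q>0\}$. The law $\mathbb Q\otimes\mu^B$ has density $q(D)/N$. Since $\bar q$ is the conditional expectation of $q(D)$ given the unordered buffer, the two laws are within total variation $\mathbb E|1-\bar q/N|$, which is negligible.

Under $\mathbb Q\otimes\mu^B$, the leftover half is clean and independent of the output. The next buffer thus again has law $\mu^{2B}$, independently of earlier outputs. Summing the errors over $T-1\le k^2$ iterations proves the lemma. ∎

### A.6 Lemma 5

Let $(\Gamma_j)_{j\in J}$ be a centered Gaussian vector with the same covariance as $(\xi_j)$. Put $f=\sum_ju_j\sin(\omega\Gamma_j)$ and $\tilde N=\mathbb E(1+f)^2$. Let $P_j$ be the law of $Z_j$ under $\mathbb Q$. Let $\tilde P_j$ be the law of $\Gamma_j$ after reweighting by $(1+f)^2/\tilde N$.

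**Lemma 5.** *The law $\tilde P_j$ has density at most $\omega$, and*
$$d_K(P_j,\tilde P_j)\le sk^{-\theta/4+o(1)},\qquad d_K\big(P_j,\mathcal N(0,1)\big)\le k^{-\theta/4+o(1)}.$$

*Proof.* As in Lemma 3, $\tilde N-N_0$ is negligible. Write $\zeta=\omega(\psi+\psi')+\tau\xi_j$. By (4), the characteristic functions of $P_j$ and $\tilde P_j$ are
$$\varphi(\tau)=\frac1N\sum_{\psi,\psi'}c_\psi c_{\psi'}\chi(\zeta)^B,\qquad\tilde\varphi(\tau)=\frac1{\tilde N}\sum_{\psi,\psi'}c_\psi c_{\psi'}e^{-\|\zeta\|^2/2}.$$
For $|\tau|\ge3\omega$, we have $\|\zeta\|\ge|\tau|/3$, so $|\tilde\varphi(\tau)|\le2ke^{-\tau^2/18}$. Hence $\int|\tilde\varphi|\le6\omega+1$, and Fourier inversion gives the density bound.

Fix $|\tau|\le A:=k^{(1+\theta)/2}/2$. Then $\|\zeta\|_\infty\le M(2\omega+A)\le\sqrt B$, so (5) applies. The pairs with $\|\zeta\|\ge\omega\sqrt\gamma/2=(\log k)/2$ contribute negligibly to both sums.

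Consider the remaining pairs. Since the elements of $\Xi$ are $\sqrt\gamma$ apart, each $\psi$ is paired with at most one $\psi'$, and conversely. By Cauchy–Schwarz, their total weight $\sum|c_\psi c_{\psi'}|$ is at most $N_0\le2$. Such a pair also forces $|\tau|\le3\omega$, so $\|\zeta\|_\infty\le5M\omega$. Now (5) gives
$$|\varphi(\tau)-\tilde\varphi(\tau)|\le C\omega/A.$$
Both laws have first absolute moment at most $2k$, so this difference is also at most $4k|\tau|$. Use the latter bound for $|\tau|\le k^{-3}$ and the former elsewhere. Then (3) gives
$$d_K(P_j,\tilde P_j)\le C\omega(\log k)/A\le sk^{-\theta/4+o(1)}.$$

Finally, $\mathbb Ef=0$, so $\mathbb Ef^2=\tilde N-1\le k^{-\theta/2+o(1)}$. Therefore
$$\mathbb E\big|(1+f)^2/\tilde N-1\big|\le2\mathbb E|f|+2\mathbb Ef^2\le k^{-\theta/4+o(1)}.$$
This bounds the distance from $\tilde P_j$ to $\mathcal N(0,1)$, and the triangle inequality finishes the proof. ∎

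### A.7 Lemma 6

Adam's update direction, truncated to the latest $W$ inputs, is
$$F_j(z_0,\dots,z_{W-1})=\frac{\sum_la_lz_l}{\big(\sum_lb_lz_l^2\big)^{1/2}+\epsilon_j}.$$
By (2), $|F_j|\le C$.

**Lemma 6.** *If the $z_l$ are independent with law $P_j$, then $|\mathbb EF_j+sy_j|\le sk^{-\theta/4+o(1)}$.*

*Proof.* Write $F_j=\sum_la_lh_l(z_l,V_l)$, where
$$h_l(z,V)=\frac z{\sqrt{b_lz^2+V}+\epsilon_j},\qquad V_l=\sum_{m\ne l}b_mz_m^2.$$
The function $h_l$ is odd and nondecreasing in $z$, monotone in $V$, and bounded by $b_l^{-1/2}$.

Condition on $V_l$. By Lemma 5, replacing the law of $z_l$ with $\tilde P_j$ changes $\mathbb Eh_l$ by at most $b_l^{-1/2}sk^{-\theta/4+o(1)}$. Under $\Gamma\mapsto-\Gamma$, the function $1+f^2$ is even and $h_l(\Gamma_j,V_l)$ is odd. The new expectation is therefore
$$\frac2{\tilde N}\sum_{i\in J}u_i\,\mathbb E\big[\sin(\omega\Gamma_i)\,h_l(\Gamma_j,V_l)\big],$$
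with $\Gamma$ independent of $V_l$.

For $i\ne j$, A2 shows that $\Gamma_i$ has conditional variance at least $\gamma$ given $\Gamma_j$. Hence $|\mathbb E[\sin(\omega\Gamma_i)\mid\Gamma_j]|\le e^{-\gamma\omega^2/2}$, and these terms total $b_l^{-1/2}$ times a negligible amount.

In the term $i=j$, replace the other $z_m$ by standard normals, one at a time. Since $h_l$ is monotone in $|z_m|$, Lemma 5 bounds the cost of each replacement by $b_l^{-1/2}|u_j|k^{-\theta/4+o(1)}$. Replacing $\tilde N$ by $1$ obeys the same bound.

Multiply by $a_l$ and sum over $l$. By (2), Lemma 2 and $W\le k^{o(1)}$, the errors total at most $sk^{-\theta/4+o(1)}$. The main term is $2u_j\lambda(\epsilon_j)=-sy_j$. ∎

### A.8 Theorem 3.1

*Proof.* We construct a sign descent path to $\phi^*$ and then make Adam follow it. Put
$$\kappa_t=\eta_t\,\frac{1-\beta_1}{1-\beta_1^t}\sqrt{\frac{1-\beta_2^t}{1-\beta_2}}.$$
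The hypotheses give $\kappa_t\le\delta/(2d^{3/2})$ and $\sum_t\kappa_t\ge2R\sqrt d$.

Separation at one point is witnessed by finitely many nonzero entries and $2\times2$ minors of the matrix $(g_j(\phi,x))$. These are analytic in $\phi$, so they vanish only on a null set. Hence, for almost every $\phi_0$, all of the finitely many points $\phi_0-\sum_{i\le t}\kappa_iS_i$ with $0\le t\le T$ and $S_i\in\{\pm1\}^d$ are separated.

Start from $\bar\phi_0=\phi_0$ and write $e_t=\bar\phi_t-\phi^*$. Apply Lemma 1 at $\bar\phi_{t-1}$ to $e_{t-1}$. It gives a distribution $\nu_t$ with mean gradient $z_t$ and sign vector $S_t$. Set $\bar\phi_t=\bar\phi_{t-1}-\kappa_tS_t$. Then
$$\|e_t\|_2^2\le\|e_{t-1}\|_2^2-2\kappa_t\|e_{t-1}\|_2/\sqrt d+\kappa_t^2d.$$
If $\|e_{t-1}\|_2\ge\delta/2$, this implies $\|e_t\|_2\le\|e_{t-1}\|_2-\kappa_t/(2\sqrt d)$. Otherwise, $\|e_t\|_2<\delta/2+\kappa_t\sqrt d\le\delta$. So the error falls below $\delta$ by time $T$ and never returns to $\delta$. In particular, $\|e_T\|_2<\delta$.

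For $\rho\in(0,1)$, define a deterministic run $\phi_t^\rho$ of Adam with $\epsilon=0$. Its gradient at step $t$ is the exact mean gradient under
$$\pi_t=(1-\rho^{T-t})\,p_{\phi_{t-1}^\rho}+\rho^{T-t}\nu_t.$$
By (1), this gradient equals $\rho^{T-t}\,\mathbb E_{\nu_t}g(\phi_{t-1}^\rho,x)$.

Suppose inductively that $\phi_i^\rho\to\bar\phi_i$ for all $i<t$ as $\rho\to0$. Earlier gradients carry higher powers of $\rho$, so
$$m_t/\rho^{T-t}\to(1-\beta_1)z_t,\qquad v_t/\rho^{2(T-t)}\to(1-\beta_2)z_t^2.$$
Since $z_t$ has no zero entry, the step converges to $-\kappa_tS_t$. Thus $\phi_t^\rho\to\bar\phi_t$.

Fix $\rho$ so small that $\|\phi_T^\rho-\phi^*\|_2<\delta$ and all entries of all $v_t$ are positive. This fixes the $\pi_t$. Adam's final iterate is a function of $\epsilon$ and the empirical distributions of the $T$ batches, and this function is continuous at $(0,\pi_1,\dots,\pi_T)$. The law of large numbers completes the proof. ∎

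### A.9 Theorem 3.2

*Proof.* By Lemma 4, we may assume that the batches have law $\mathbb Q^{T-1}\otimes\mu^B$.

(a) Fix $j\in J$. Rescaling, we regard Adam in this coordinate as having inputs $\tilde z_t=\sqrt B\,G_{t,j}/\sigma_j$ and stabilizer $\epsilon_j\le1$. Let $U_t$ be its update direction, and put $z_t=Z_j(D_t)$.

By (2), Adam's direction is bounded by $C$ in every coordinate, including those outside $J$. Hence $\|\phi_t-\phi_0\|_\infty\le C\eta T\le1/k$. By A3 and A1,
$$|\tilde z_t-z_t|\le C\sqrt B\Lambda\eta T\le Ck^{-2},\qquad|\tilde z_t|\le M\sqrt B+1\le k^5.$$

For $W\le t<T$, let $F_{j,t}=F_j(z_t,\dots,z_{t-W+1})$. Dropping the bias corrections and the inputs outside this window changes $\hat m_t$ and $\sqrt{\hat v_t}$ by at most $Ck^5\beta_2^{W/2}$, which is negligible. So the numerator and denominator of $U_t$ are each within $Ck^{-2}$ of those of $F_{j,t}$.

If $|z_t|>1/k$, the denominator of $F_{j,t}$ is at least $\sqrt{b_0}/k$, and therefore $|U_t-F_{j,t}|\le C/k$. In all cases both quantities are bounded by $C$. Writing $Y=\#\{t<T:|z_t|\le1/k\}$, we get
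$$\Big|\sum_{t=1}^TU_t-\sum_{t=W}^{T-1}F_{j,t}\Big|\le C\,(W+T/k+Y).$$

Since $\theta\le1$, we have $1/k\le sk^{-\theta/4}$. Together with Lemmas 5 and 6, this shows that each of
$$W+T/k,\qquad\mathbb EY,\qquad\Big|\mathbb E\sum_{t=W}^{T-1}F_{j,t}+sTy_j\Big|$$
is at most $sTk^{-\theta/4+o(1)}$.

The $z_t$ are independent. Changing one of them changes $Y$ by at most $1$ and $\sum_tF_{j,t}$ by at most $CW$. By McDiarmid's inequality, either quantity deviates from its mean by more than $sTk^{-\theta/8}$ with probability at most
$$2\exp\big(-cs^2Tk^{-\theta/4}/W^2\big)\le\exp\big(-k^{\theta/4-o(1)}\big).$$
Take a union bound over $J$. Except with negligible probability, $|\sum_tU_t+sTy_j|\le sTk^{-\theta/10}$ for every $j$. Since $(\phi_T-\phi_0)_j=-\eta\sum_tU_t$, part (a) follows.

(b) Fix the test's randomness. A transcript specifies the positions read in each batch and the examples found there. Its probability equals its probability under clean data, multiplied by $T-1$ of the densities in Lemma 3. This product differs negligibly from $1$. ∎

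**Remark.** Part (a) also holds when Adam continues an earlier run, provided all earlier gradients satisfy $\sqrt B|G_{t,j}|/\sigma_j\le k^5$. Those inputs lie outside every window used above, and the bias corrections are only closer to $1$.

### A.10 Theorem 4.1

*Proof.* Notation in this proof is local, and $e_p$ denotes a coordinate vector. RMSNorm without its gain is $\mathsf N(z)=z/\sqrt{\|z\|_2^2/d_0+\epsilon_{\mathsf N}}$, with $\epsilon_{\mathsf N}>0$. It is an analytic diffeomorphism onto a ball about $0$, and $D\mathsf N(0)$ is a multiple of the identity. We evaluate derivatives with all gains equal to one.

On a two-token context with normalized inputs $y_1,y_2$, an MLP or attention sublayer adds to the second position
$$\sum_nw_n\,\mathrm{silu}(\langle\alpha_n,y_2\rangle)\,\langle\alpha_n',y_2\rangle\qquad\text{or}\qquad\sum_hO_hV_h\big(y_2+A_h(y_1-y_2)\big),$$
where
$$A_h=\mathrm{sigmoid}\big(\langle Q_hy_2,\ \Omega K_hy_1-K_hy_2\rangle/\sqrt m\big).$$
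Here $\Omega$ is the rotary rotation and $m$ is the head dimension. Heads in one group, written $h'\sim h$, share $K_h$ and $V_h$. The logits are $H\mathsf N(z)$, where $z$ is the final residual vector and $H$ is the LM head.

For a weight $j$, let $\Delta_j$ be the derivative of the logits modulo the all-ones vector $\mathbf 1$, viewed as a function of the two-token context. A linear relation between $g_i$ and $g_j$ gives a direction that fixes all sequence probabilities to first order. It then fixes all conditional probabilities, so $\Delta_i$ and $\Delta_j$ satisfy the same relation. By analyticity, it suffices to find, for each pair $i\ne j$, one $\phi$ at which $\Delta_i$ and $\Delta_j$ are linearly independent.

*Step 1: reduction to single sublayers.* Call a weight *interior* if it belongs to neither the embedding nor the head. Multiply all output weights $w_n,O_h$ by $\tau$, and let $\tau\to0$. Every sublayer then receives the normalized token embeddings up to $O(\tau)$, and every residual block has Jacobian $I+O(\tau)$.

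Consider the derivative of $z$ in a sublayer weight, divided by $\tau$ unless that weight is an output weight. It converges to the corresponding derivative of the unscaled sublayer formula above. Entry $q$ of the final gain acts on the logits like the residual perturbation $(D\mathsf N)^{-1}e_q\mathsf N(z)_q$, which also has a limit.

If $[H,\mathbf 1]$ has rank $d_0+1$, the map from $z$ to the logits modulo $\mathbf 1$ has injective derivative. Independence of two functions is witnessed at two inputs and survives small perturbations. Four token embeddings can realize the two inputs, and $d_0+1$ other tokens can provide the rank. It therefore suffices to show that each pair of limiting functions of $(y_1,y_2)$ is independent for some choice of sublayer weights.

*Step 2: interior weights.* The table lists the lowest-degree Taylor term of each limiting function, up to a nonzero constant. In the last two rows, it lists only the part that is quadratic in $y_1$ and linear in $y_2$.

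| Weight | Degree | Term |
|---|---|---|
| final gain $q$ | 1 | $e_q\,y_{2,q}$ |
| $O_h[p,r]$ | 1 | $e_p\,(V_h(y_1+y_2))_r$ |
| $V_h[r,q]$ | 1 | $\big(\sum_{h'\sim h}O_{h'}e_r\big)(y_1+y_2)_q$ |
| attention gain $q$ | 1 | $\big(\sum_hO_hV_he_q\big)(y_1+y_2)_q$ |
| $w_n[p]$ | 2 | $e_p\langle\alpha_n,y_2\rangle\langle\alpha_n',y_2\rangle$ |
| $\alpha_n[q]$ | 2 | $w_n\,y_{2,q}\langle\alpha_n',y_2\rangle$ |
| $\alpha_n'[q]$ | 2 | $w_n\,y_{2,q}\langle\alpha_n,y_2\rangle$ |
| MLP gain $q$ | 2 | $y_{2,q}\sum_nw_n\langle\alpha_n[q]\alpha_n'+\alpha_n'[q]\alpha_n,\,y_2\rangle$ |
| $Q_h[r,q]$ | 3 | $(\Omega K_hy_1)_r\;y_{2,q}\;O_hV_hy_1$ |
| $K_h[r,q]$ | 3 | $y_{1,q}\sum_{h'\sim h}(\Omega^\top Q_{h'}y_2)_r\,O_{h'}V_hy_1$ |

Take generic weights in all sublayers. Every listed term is nonzero, so functions of different degrees are independent.

Each term in the first seven rows is a fixed vector times a product of linear forms. The vector and the forms are unique up to scale and order. The vectors $e_p$, $w_n$, $\sum_{h'\sim h}O_{h'}e_r$ and $\sum_hO_hV_he_q$ are generically pairwise non-parallel, within and across layers. For the last type, note that it is a generic combination of at least $m\ge2$ vectors of the preceding type. Likewise, the coordinate vectors, the value rows, and the $\alpha_n,\alpha_n'$ are pairwise non-parallel.

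These terms therefore determine their weights, with one exception: $O_h[p,r]$ and $O_{h'}[p,r]$ for distinct $h\sim h'$. The full derivative in $O_h[p,r]$ is $e_p\big(V_h(y_2+A_h(y_1-y_2))\big)_r$. The two full derivatives agree and are not identically zero on $y_1=y_2$. They differ elsewhere, since $A_h\ne A_{h'}$. So they too are independent.

Each term in the last three rows is a linear form times a linear map of rank at least two. For the MLP gain the variable is $y_2$. For queries and keys it is $y_1$, with $y_2$ fixed and generic. The rank distinguishes MLP gains from the other terms of degree two.

Such a product vanishes on exactly one hyperplane, so it determines the form and the map up to scale. For a query weight, these identify the layer, $h$ and $r$, and the dependence on $y_2$ identifies $q$. For a key weight or an MLP gain, the form is a coordinate and identifies $q$. This also distinguishes keys from queries.

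It remains to compare two MLP gains, or two key weights, with the same $q$. The two terms are linear in disjoint collections of free vectors: the $w_n$ for gains, and the $r$-th rows of the matrices $\Omega^\top Q_{h'}$ for keys. Setting all vectors in one collection to $e_1$ and all those in the other to $e_2$ makes the terms independent.

*Step 3: the head and the embedding.* On contexts that avoid token $a$, the derivative in $H[a,q]$ is $e_a\mathsf N(z)_q$, whether or not the head is tied. Generically, the rows of $[H,\mathbf 1]$ other than $a$ have rank $d_0+1$, so $e_a$ lies outside the column space of $[H,\mathbf 1]$. Every interior derivative lies in that column space. By Steps 1 and 2, it is generically nonzero modulo $\mathbf 1$ on some context avoiding $a$. Head weights are therefore independent of interior weights.

For two head weights, take $\tau=0$ and contexts avoiding both tokens. The derivatives $e_ay_{2,q}$ and $e_{a'}y_{2,q'}$ are independent modulo $\mathbf 1$ whenever $(a,q)\ne(a',q')$.

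Finally, consider an untied embedding $E$. The derivatives in the entries $E[a,q]$ vanish on contexts avoiding $a$. At $\tau=0$, they are linearly independent on a context ending in $a$, by the injectivity in Step 1. Every weight outside this row of $E$ generically has a nonzero derivative on some context avoiding $a$. This covers all remaining pairs. ∎

### A.11 Corollary 4.2

*Proof.* Use Theorem 3.2 with $\theta=1$, $M=\sqrt k$ and $\Lambda=k$. A round has $T=k^2$ steps, and its scale is $\rho=\eta Ts=k^{-23/4}$. Place at most $k^7$ waypoints along the path, at most $\rho/2$ apart and ending at $\phi^*$.

Suppose the current weights $\phi$ are within $\rho/2$ of a waypoint, and let $\phi^+$ be the next waypoint. Apply Algorithm 1 at $\phi$ with $y=(\phi^+-\phi)/\rho\in[-1,1]^d$. With probability at least $1-k^{-100}$, the round ends within $\rho k^{-1/10}\le\rho/2$ of $\phi^+$.

As long as no round fails, all iterates stay within $\rho/2+C\eta T\le2/k$ of the path. Earlier rescaled gradients are then at most $\sqrt B\sqrt k=k^2$, so the remark in A.9 applies to each round. A union bound over the rounds finishes the proof. ∎

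### A.12 Proposition 4.3

*Proof.* (a) The events of writing different patterns are disjoint. So at most $2^{k/2}$ of them have probability above $2^{-k/2}$ under $P$. For any other such event $E$, the data processing inequality gives
$$\mathrm{KL}(P'\|P)\ge P'(E)\log\frac1{P(E)}-\log2\ge(k/4-1)\log2.$$

(b) Let $r=\lceil20\log k\rceil$. By Hoeffding's inequality and a union bound, there are $w_1,\dots,w_k\in\{\pm1\}^r$ with $|\langle w_i,w_j\rangle|\le r/2$ for $i\ne j$. Take
$$\mathcal X=\{\pm e_1,\dots,\pm e_r\},\qquad p_\phi(x)\propto\exp\Big\langle\sum_j\phi_jw_j,\,x\Big\rangle,\qquad\phi_0=0,\qquad\mu=p_0.$$
Then $g_j(\phi,x)=\langle w_j,\mathbb E_{x'\sim p_\phi}x'-x\rangle$. Assumptions A1–A3 hold with $\sigma_j=M=1$ and $\Lambda=k$.

1. There are at most $(B+1)^{2r}$ batch histograms, and the $T$ histograms determine the run. Writing every pattern requires $(B+1)^{2rT}\ge2^k$.
2. Every gradient lies in the subspace $\{(\langle w_j,z\rangle)_j:z\in\mathbb R^r\}$, and hence so does every SGD iterate. Since $k$ hyperplanes cut $\mathbb R^r$ into at most $(k+1)^r$ regions, this subspace meets at most $(k+1)^r$ open orthants.
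3. Given its histogram, an i.i.d. dataset is uniformly ordered, whatever distribution generated it. If $y$ is written with probability above $1/2$, the same is true conditionally on some histogram. Each histogram serves at most one $y$, and there are at most $(n+1)^{2r}$ histograms. ∎
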